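# Minimal Time and Minimal Control Families for Universal Approximation by Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Cai proved that, in dimension $d\ge2$, the flows of all affine fields and of the ReLU field approximate every orientation-preserving (OP) diffeomorphism on compact sets. We determine how much time and how many fields this requires. Let $f$ be a nonaffine Lipschitz field or, more generally, a locally Lipschitz field that is not projective. We prove that the time-$T$ maps of $\dot x=f(x)+A(t)x+b(t)$ approximate an OP diffeomorphism $\Phi$ on a convex body $\Omega$ if and only if
$$\operatorname{osc}_\Omega\log\det D\Phi\le T\operatorname{osc}(\operatorname{div}f).$$
For $d\ge3$, the same maps are reached in the same time with one scalar control multiplying one fixed affine field, except possibly for an explicit class of fields in odd dimensions. Finally, for every $d\ge2$, ReLU and a single affine field, both run only forward in time, have the universal approximation property. No smaller family has it.

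## I. Introduction

The universal approximation property (UAP) is the basic test of the expressive power of a network architecture. For residual networks of continuous depth it becomes a controllability problem, in which one asks which maps can be approximated by composing flows from a given family of vector fields [1], [2], [3].

Duan and Cai [4] found a particularly small answer. Let $\mathcal F_0$ be the family of affine fields on $\mathbb R^d$. Their main theorem states that the flows of
$$\mathcal F_1=\mathcal F_0\cup\{\mathrm{ReLU}\}$$
approximate all OP diffeomorphisms uniformly on compact sets when $d\ge2$. Cai and Duan [5] treated $\mathcal F_0\cup\{\pm f\}$ for coordinatewise nonlinearities $f$. Recently, Cai and Tai [6] proved that this family has the UAP exactly when $f$ is not projective and has nonconstant divergence. These results use all $d^2+d$ affine controls and do not bound the time. The general criterion in [6] also runs $f$ in both time directions.

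Time and family size have been studied in other settings. Cheng, Li, Lin and Shen [7] identify the minimal time for a bounded symmetric family with a sub-Finsler distance, and compute it in closed form for a one-dimensional ReLU family. Five polynomial fields suffice for interpolation [3]. Two suitably constructed fields generate all algebraic vector fields on affine space [8] and on compact homogeneous spaces [9]. In those generation results both fields may be chosen freely and used with either sign. The smallest size of a universal family is raised as a question in [4].

Here the nonlinearity is prescribed, and we ask: *for how long must it act, and how few affine fields must accompany it?* We make three contributions.

1. We describe exactly which diffeomorphisms can be approximated when $f$ acts for total time $T$, in the forward direction only (Theorem 1). For $\mathcal F_1$, the minimal time is $d^{-1}\operatorname{osc}_\Omega\log\det D\Phi$. The UAP of $\mathcal F_1$ and the sufficiency part of the criterion in [6] follow by taking $T$ large.
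2. We replace the $d^2+d$ affine controls by one scalar control, with no loss of time when $d\ge3$ (Theorem 2). This covers every nonaffine, locally Lipschitz elementwise activation.
3. We find a two-element subfamily of $\mathcal F_1$ with the UAP in every dimension $d\ge2$. Passing to it increases the number of flows only by a constant factor (Theorem 3).

Section II states the results, Section III proves them, and Section IV discusses their consequences and limits.

## II. Notations and main results

### A. Universal approximation property

Throughout, $d\ge2$. We write $\mathrm{Diff}_0(\mathbb R^d)$ for the $C^1$ diffeomorphisms of $\mathbb R^d$ with positive Jacobian determinant. A class of maps has the *$C$-UAP* if it approximates each element of $\mathrm{Diff}_0(\mathbb R^d)$ uniformly on each compact set.

A *convex body* is a compact convex set with nonempty interior. The oscillation of a real function is $\operatorname{osc}=\sup-\inf$. A subscript $\delta$ denotes convolution with a standard nonnegative mollifier of radius $\delta$.

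### B. Control families and activation time

All vector fields are locally Lipschitz on $\mathbb R^d$. The flow map $\phi_v^t$ is defined on the open set where the solution exists up to time $t$. An approximating map is always required to be defined on the compact set in question.

For a family $\mathcal F$, a *word* is a composition
$$\phi_{v_n}^{t_n}\circ\cdots\circ\phi_{v_1}^{t_1},\qquad v_i\in\mathcal F,\quad t_i\ge0,$$
and $\mathcal H(\mathcal F)$ is the set of words. Suppose that $\mathcal F=\mathcal A\cup\{f\}$ with $\mathcal A\subset\mathcal F_0$. The *activation time* of a word is the sum of the $t_i$ for which $v_i=f$. We write $\mathcal H_T(\mathcal A,f)$ for the words of activation time $T$.

**Definition 1.** For a field $f$, put
$$\omega(f)=\operatorname*{ess\,sup}_{\mathbb R^d}\operatorname{div}f-\operatorname*{ess\,inf}_{\mathbb R^d}\operatorname{div}f\in[0,\infty].$$
We call $f$

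1. *projective* [6] if $f(x)=Ax+b+(a\cdot x)x$ for a matrix $A$ and vectors $a,b$;
2. *one-way central* if $f(x)=\alpha(x)(cx+b)$ for a scalar function $\alpha\ge0$, a number $c$ and a vector $b$.

A globally Lipschitz field is projective only if it is affine. An elementwise field $(\sigma(x_1),\dots,\sigma(x_d))$ with $\sigma$ nonaffine is neither projective nor one-way central.

### C. Main results

We begin with the system
$$\dot x=f(x)+A(t)x+b(t),\tag{1}$$
whose controls are piecewise constant and unrestricted in size.

**Theorem 1.** *Let $f$ be nonprojective, $\Omega$ a convex body, $T>0$ and $\Phi\in\mathrm{Diff}_0(\mathbb R^d)$. The following are equivalent.*

1. *$\Phi$ is a uniform limit on $\Omega$ of maps in $\mathcal H_T(\mathcal F_0,f)$.*
2. *$\Phi$ is a uniform limit on $\Omega$ of time-$T$ maps of (1).*
3. $\operatorname{osc}_\Omega\log\det D\Phi\le T\,\omega(f)$.

Every compact set lies in a ball, and projective fields never give the UAP [6, Theorem 2.7]. Hence the field $-f$ can be dropped from the criterion of Cai and Tai.

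**Corollary 1.** *$\mathcal H(\mathcal F_0\cup\{f\})$ has the $C$-UAP if and only if $f$ is nonprojective and $\omega(f)>0$.*

Next we keep one affine field $g$ and one piecewise constant real control:
$$\dot x=f(x)+u(t)g(x).\tag{2}$$

**Theorem 2.** *Let $f$ be nonprojective. If $d$ is odd, assume also that $f$ is not one-way central. Then there is an affine field $g$, depending only on $f$, with the following properties.*

1. *If $\omega(f)>0$, then $\mathcal H(\{f,g,-g\})$ has the $C$-UAP, and so do the flow maps of (2).*
2. *If $d\ge3$, then Theorem 1 holds with $\{g,-g\}$ in place of $\mathcal F_0$ and (2) in place of (1).*

For ReLU, a different choice of $g$ lets us discard $-g$ as well.

**Theorem 3.** *For every $d\ge2$, there is an affine field $g$ such that $\mathcal H(\{g,\mathrm{ReLU}\})$ has the $C$-UAP.*

*Moreover, let $\Psi$ be a composition of $N$ flows of $\mathcal F_0\cup\{\pm\mathrm{ReLU}\}$, and let $\Omega$ be compact. Then $\Psi$ is a uniform limit on $\Omega$ of words in $\{g,\mathrm{ReLU}\}$ with at most $C_dN+C'$ factors. Here $C_d$ depends only on $d$, and $C'$ depends only on $d$ and $\max_\Omega|\Psi|$.*

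## III. Theorem proofs

### A. Reachable flow maps

Fix $\mathcal A\subset\mathcal F_0$ and $f$. We enlarge the control family by the saturation method of Jurdjevic and Kupka [10], as in [5], [6], while keeping track of the activation time.

Call a continuous map on an open set *$T$-reachable* if, on each compact subset, it is a uniform limit of words whose activation times tend to $T$. Call it *free* if it is $0$-reachable. For $c\ge0$, set
$$\mathcal V_c=\{v:\ \phi_v^t\text{ is }ct\text{-reachable for all }t\ge0\},\qquad
\mathfrak L=\{v\in C^\infty:\ \pm v\in\mathcal V_0\}.$$
Thus $\mathcal A\subset\mathcal V_0$ and $f\in\mathcal V_1$. We write $\Theta^*v=(D\Theta)^{-1}(v\circ\Theta)$ and $[v,w]=(Dw)v-(Dv)w$.

**Lemma 1.**

1. *$a\mathcal V_c+a'\mathcal V_{c'}\subset\mathcal V_{ac+a'c'}$ for $a,a'\ge0$.*
2. *If $v_n\in\mathcal V_{c_n}$, $c_n\to c$, and $v_n$ converges locally uniformly to a locally Lipschitz field $v$, then $v\in\mathcal V_c$.*
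3. *If a smooth diffeomorphism $\Theta$ of $\mathbb R^d$ and its inverse are free, then $\Theta^*\mathcal V_c\subset\mathcal V_c$.*
4. *$\mathfrak L$ is a Lie algebra.*
5. *If $v_t(x)$ is smooth on $[0,1]\times\mathbb R^d$ and every $v_t$ lies in $\mathcal V_c$, then the time-one map of $\dot x=v_t(x)$ is $c$-reachable.*

The proof is in the Appendix, and we use these rules without further comment. In particular, if all translations are free, then $f_\delta\in\mathcal V_1$, because $f_\delta$ is a limit of convex combinations of translates of $f$.

### B. Flow maps that cost no time

In this subsection and the next, we assume that
$$f\text{ is nonprojective}\quad\text{and}\quad\mathcal F_0\subset\mathfrak L.\tag{3}$$
The inclusion is immediate when $\mathcal A=\mathcal F_0$. It implies that every OP affine map is free, since such a map is a product of affine flows.

Quadratic Taylor terms are also the starting point in [6]. The additional observation here is that an anisotropic rescaling extracts a shear at zero cost. Generating divergence-free fields from shears is an idea of Andersén [11].

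**Lemma 2.** *Every smooth divergence-free field belongs to $\mathfrak L$. If a compactly supported vector measure $m$ annihilates $\mathfrak L$, then each $m_\delta$ is the gradient of a function in $C_c^\infty(\mathbb R^d)$.*

*Proof.* Projective fields form a finite-dimensional space, so some mollification $v=f_\delta$ is nonprojective. We claim that $D^2v(q)(\xi,\xi)\notin\mathbb R\xi$ for some $q$ and $\xi$.

Otherwise, each quadratic map $Q(\xi)=D^2v(q)(\xi,\xi)$ satisfies $\xi_jQ_i=\xi_iQ_j$. Hence $Q(\xi)=2(a(q)\cdot\xi)\xi$, that is,
$$\partial_j\partial_kv_i=a_j\delta_{ik}+a_k\delta_{ij}.$$
Compare $\partial_l\partial_j\partial_kv_i$ with $\partial_j\partial_l\partial_kv_i$. The choice $i=j\ne k=l$ gives $\partial_la_l=0$. The choice $i=j=k\ne l$ gives $2\partial_la_j=\partial_ja_l$, and exchanging $j$ and $l$ shows that both sides vanish. Thus $a$ is constant and $v$ is projective, which proves the claim.

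After an OP affine change of coordinates and subtraction of an affine field, we obtain a smooth $v\in\mathcal V_1$ with
$$v(0)=0,\qquad Dv(0)=0,\qquad \partial_1^2v_2(0)=2c\ne0.$$
For $\Lambda=\operatorname{diag}(\varepsilon,\varepsilon^3,\varepsilon^2,\dots,\varepsilon^2)$, Taylor's formula gives
$$\mathcal V_\varepsilon\ni\varepsilon\Lambda^{-1}v(\Lambda x)=c\,x_1^2e_2+O(\varepsilon)$$
locally uniformly. Therefore $cx_1^2e_2\in\mathcal V_0$. Pullback by $\operatorname{diag}(-1,-1,1,\dots,1)$ reverses the sign of this field, so $x_1^2e_2\in\mathfrak L$. Now
$$w:=[x_1^2e_2,\,x_2e_1]=x_1^2e_1-2x_1x_2e_2,\qquad [w,\,x_1^ke_2]=(k+2)x_1^{k+1}e_2.$$
By the Weierstrass theorem and linear changes of coordinates, $\mathfrak L$ contains every shear $\psi(\xi\cdot x)b$ with $\psi$ smooth and $\xi\cdot b=0$.

Suppose $m$ annihilates $\mathfrak L$. Taking sines and cosines for $\psi$ shows that $\widehat m(\xi)\in\mathbb C\xi$ for $\xi\ne0$. Thus $\partial_im_j=\partial_jm_i$, and $m_\delta$ is a smooth gradient. Its potential is constant outside a large ball, because that region is connected. We may take this constant to be zero.

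Consequently $m_\delta$, and hence $m$, annihilates all smooth divergence-free fields. The dual of $C(\mathbb R^d,\mathbb R^d)$ with the locally uniform topology consists of the compactly supported vector measures. The Hahn–Banach theorem and Lemma 1(2) now give the first assertion. ∎

Let $\mathcal G$ be the group of smooth OP diffeomorphisms with constant Jacobian determinant that are free together with their inverses. It contains the OP affine maps. By Lemma 2, it also contains the flow maps of smooth, compactly supported, time-dependent divergence-free fields. The next lemma is in the spirit of Brenier and Gangbo [12].

**Lemma 3.** *Let $B$ be an open ball centered at $0$, and let $F:B\to B$ be measurable. There are $\Theta_n\in\mathcal G$ such that $\Theta_n(B)\subset B$ and $\Theta_n\to F$ in measure on $B$.*

*Proof.* For a vector $b$ and a cutoff function $\chi$, the field with components
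$$\frac1{d-1}\sum_j\partial_j\big(\chi(x)(b_ix_j-b_jx_i)\big)$$
is divergence-free and equals $b$ wherever $\chi$ is locally $1$. Hence any smooth motion of finitely many compact sets by translations, during which they stay disjoint, is realized by a divergence-free flow supported near their paths.

Outside a set of small measure, $F$ is close to a map that takes distinct constant values $y_i\in B$ on disjoint, congruent, closed, axis-parallel cubes $Q_i\subset B$. Let $c_i$ be the centers of these cubes. Since $d\ge2$, the points $c_i$ can be moved to the points $y_i$ inside $B$ without collisions. This gives $\Theta'\in\mathcal G$ with $\Theta'(B)=B$ and $\Theta'(c_i)=y_i$.

The cubes $Q_i+tc_i$ remain disjoint for $0\le t\le R$. Realize this motion by a flow supported in $(1+R)B$, and then divide by $1+R$. The resulting element of $\mathcal G$ maps $B$ into $B$ and shrinks each $Q_i$ about its center by the factor $1+R$. Follow it by $\Theta'$ and take $R$ large. ∎

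### C. Proof of Theorem 1

We first prove the infinitesimal form of the theorem.

**Lemma 4.** *Let $v$ be a smooth field with bounded divergence and $\operatorname{osc}_{\mathbb R^d}\operatorname{div}v\le\omega(f)$. Then $v\in\mathcal V_1$.*

*Proof.* Suppose not. Then $v$ lies outside the closure of the convex set $\mathcal V_1$, so there are a compactly supported vector measure $m$ and a number $S$ with
$$\langle m,w\rangle\le S<\langle m,v\rangle\qquad\text{for all }w\in\mathcal V_1.$$
Since $\mathcal V_1$ is translation invariant, the same inequalities hold for $m_\delta$ when $\delta$ is small. Since $\mathcal V_1+\mathfrak L\subset\mathcal V_1$, both measures annihilate $\mathfrak L$. Lemma 2 gives $m_\delta=-\nabla\varphi$ with $0\ne\varphi\in C_c^\infty$, and therefore
$$\langle m_\delta,w\rangle=\int\varphi\operatorname{div}w.$$
Taking $w(x)=x$ gives $\int\varphi=0$. With $I=\frac12\int|\varphi|>0$, it follows that
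$$S<I\operatorname{osc}\operatorname{div}v.\tag{4}$$

Now fix a mollification $f_\varepsilon$ and two points $y_+,y_-$. Choose $B$ containing these points and the support of $\varphi$. Apply Lemma 3 to the map that equals $y_+$ where $\varphi>0$ and $y_-$ elsewhere.

The fields $\Theta_n^*f_\varepsilon$ belong to $\mathcal V_1$. Since $\Theta_n$ has constant Jacobian determinant, their divergences are $(\operatorname{div}f_\varepsilon)\circ\Theta_n$, which are uniformly bounded on $B$. Thus
$$S\ge\lim_n\int\varphi\,\big((\operatorname{div}f_\varepsilon)\circ\Theta_n\big)
=I\big(\operatorname{div}f_\varepsilon(y_+)-\operatorname{div}f_\varepsilon(y_-)\big).$$
As $\operatorname{div}f_\varepsilon\to\operatorname{div}f$ almost everywhere, taking the supremum over $\varepsilon$ and $y_\pm$ gives $S\ge I\omega(f)$. This contradicts (4). ∎

*Proof of Theorem 1.* **(1) Necessity of the inequality.** We may assume that $\omega(f)<\infty$. Let $a_-$ and $a_+$ be the essential infimum and supremum of $\operatorname{div}f$. Liouville's formula, which extends to locally Lipschitz fields by mollification, gives
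$$e^{ta_-}|X|\le|\phi_f^t(X)|\le e^{ta_+}|X|$$
for compact $X$ in the domain of the flow. Affine fields contribute only a factor that is independent of $X$. Hence every word of activation time $T$, and every time-$T$ map of (1), satisfies
$$|h(B)|\le e^{T\omega(f)}|h(B')|\tag{5}$$
for closed balls $B,B'\subset\Omega$ of equal radius.

Suppose that such maps $h_n$ converge uniformly to $\Phi$ on $\Omega$. The set $h_n(B)$ eventually lies in any given neighborhood of $\Phi(B)$. By stability of the Brouwer degree, it eventually contains any given compact subset of $\Phi(\operatorname{int}B)$. So $|h_n(B)|\to|\Phi(B)|$, and (5) holds for $\Phi$. Shrinking the balls to points gives condition 3.

**(2) An isotopy with prescribed Jacobians.** Assume condition 3. Precompose $\Phi$ with a slight contraction toward an interior point of $\Omega$. This changes $\Phi$ arbitrarily little, and lets us assume that the inequality holds on $\overline U$ for a bounded convex open set $U\supset\Omega$.

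Extend $\log\det D\Phi$ from $\overline U$ to a continuous function $\eta$ on $\mathbb R^d$ with the same range. Write $x=(x_1,x')$. Convexity and a partition of unity give a smooth function $c(x')$ such that $(c(x'),x')\in U$ for all $x\in\Omega$.

Fix a closed ball $B$ whose interior contains $\overline U$. For small $\delta$, the map $\Phi_\delta$ is a smooth OP embedding of $B$. By the disc and isotopy extension theorems [13, Ch. 8], there is a compactly supported smooth isotopy $G_t$ of $\mathbb R^d$ with $G_0=\mathrm{id}$ and $G_1=\Phi_\delta$ on $B$.

We correct its Jacobian by a triangular change of variables, a classical device (cf. [14]). Define $\rho_t(x)$ by
$$\int_{c(x')}^{\rho_t(x)}\det DG_t(s,x')\,ds=\int_{c(x')}^{x_1}e^{t\eta_\delta(s,x')}\,ds,$$
and put $F_t(x)=G_t(\rho_t(x),x')$. Both integrands are bounded below by positive constants. Hence $F_t$ is a smooth isotopy of diffeomorphisms of $\mathbb R^d$, with
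$$F_0=\mathrm{id},\qquad\det DF_t=e^{t\eta_\delta}.\tag{6}$$
For $x\in\Omega$,
$$\int_{x_1}^{\rho_1(x)}\det DG_1(s,x')\,ds=\int_{c(x')}^{x_1}\big(e^{\eta_\delta}-\det D\Phi_\delta\big)(s,x')\,ds.$$
The right side tends uniformly to zero as $\delta\to0$. The left integrand is positive everywhere and has a positive lower bound on $B$ that is independent of small $\delta$. Thus $\rho_1(x)\to x_1$ and $F_1\to\Phi$ uniformly on $\Omega$.

**(3) Following the isotopy.** By (6), the velocity $v_t=(\partial_tF_t)\circ F_t^{-1}$ has divergence $\eta_\delta\circ F_t^{-1}$. This is bounded, with oscillation at most $T\omega(f)$. Lemma 4 gives $v_t\in\mathcal V_T$, so $F_t$ is $tT$-reachable.

Take $t<1$ close to $1$, and approximate $F_t$ by a word whose activation time is slightly less than $T$. Appending the flow of $f$ for the short remaining time proves condition 1.

For condition 2, first replace each affine factor $\phi_a^s$ of this word by $\phi_{f+a/\varepsilon}^{\varepsilon s}$, which converges to it as $\varepsilon\to0$. Then fill the remaining time with the flow of $f$. ∎

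### D. Proof of Theorem 2

Now $\mathcal A=\{g,-g\}$. For $d\ge3$, it suffices to choose $g$ so that (3) holds, because the preceding proof then applies unchanged. As in [10], we obtain both signs of a field from oscillating modes.

**Lemma 5.** *Suppose that, for all $t\ge0$,*
$$\sum_ke^{\zeta_kt}w_k+r_t\in\mathcal V_1.$$
*Here the sum is finite and real, the $w_k$ are complex affine fields, and the $\zeta_k$ are distinct and nonreal. Assume that $\operatorname{Re}\zeta_k>\gamma\ge0$ for all $k$, and that $r_t=O(e^{\gamma t})$ locally uniformly. Then $\operatorname{Re}w_k$ and $\operatorname{Im}w_k$ belong to $\mathfrak L$.*

*Proof.* Put $\beta=\max_k\operatorname{Re}\zeta_k$ and $\nu_k=\operatorname{Im}\zeta_k$. Choose $t_n\to\infty$ such that $e^{i\nu_kt_n}\to1$ for every $k$. Multiply the field at time $t+t_n$ by $e^{-\beta(t+t_n)}$ and pass to the limit. This gives
$$w(t):=\sum_{\operatorname{Re}\zeta_k=\beta}e^{i\nu_kt}w_k\in\mathcal V_0.$$
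For each index $k$ in this sum and each $\theta\in\mathbb R$, the cone $\mathcal V_0$ therefore contains
$$\lim_{R\to\infty}\frac1R\int_0^R\big(1+\cos(\nu_kt+\theta)\big)w(t)\,dt=\operatorname{Re}(e^{-i\theta}w_k).$$
This proves the assertion for these indices. Subtract their terms, whose sum lies in $\mathfrak L$, and repeat. ∎

In odd dimensions, one mode does not oscillate. The next lemma supplies its missing sign.

**Lemma 6.** *If $d\ge3$ and $f$ is not one-way central, there are $\ell,p,q\in\mathbb R^d$ such that*
$$\ell\cdot(q-p)=0,\qquad\ell\cdot f(p)>0>\ell\cdot f(q).\tag{7}$$

*Proof.* Suppose (7) has no solution. Then $p-q$, $f(p)$ and $f(q)$ are always linearly dependent. So the lines $x+\mathbb Rf(x)$ with $f(x)\ne0$ meet pairwise in projective space.

Pairwise intersecting lines are all coplanar or all concurrent. These lines cover a nonempty open set, so they are concurrent. If their common point is finite, $f$ vanishes there by continuity. Hence $f(x)=\alpha(x)(cx+b)$, where we set $\alpha=0$ at the zeros of $f$.

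If $\alpha$ takes both signs, it does so on open sets. We can then choose $\alpha(p)>0>\alpha(q)$ with $p-q$ and $cp+b$ independent. Any $\ell$ with $\ell\cdot(p-q)=0$ and $\ell\cdot(cp+b)=1$ solves (7). Thus $\alpha$ has one sign, and $f$ is one-way central. ∎

*Proof of Theorem 2.* **(1) Choice of $g$.** A smooth field whose derivative is everywhere scalar is affine. Hence $L=Df_\delta(q_0)$ is nonscalar for some $\delta$ and $q_0$. For even $d$, choose $p$ with $f(p)\ne0$. For odd $d$, choose $\ell,p,q$ as in (7).

We take $g(x)=A(x-p)$, where $A$ is real and has eigenvalues $\lambda_j=-\mu_j+i\nu_j$ with these properties:

- There is no real eigenvalue if $d$ is even, and exactly one, equal to $-1$, if $d$ is odd.
- The nonreal eigenvalues satisfy $1<\mu_j\le21/20$, and only conjugate pairs share a real part.
- The $\nu_j$ are distinct, and the differences $\lambda_j-\lambda_k$ with $j\ne k$ are distinct.

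A generic choice subject to the stated ranges satisfies all the distinctness conditions.

We also require that, in an eigenbasis of $A$, all coordinates of $f(p)$ and all off-diagonal entries of $L$ be nonzero. Write $A=PA_0P^{-1}$ with $A_0$ fixed. Each requirement is the nonvanishing of a rational function of $P$ that is not identically zero on $GL_d(\mathbb C)$. So they hold together on a dense open subset of $GL_d(\mathbb R)$.

Let $V$ be the real invariant subspace belonging to the nonreal eigenvalues. For odd $d$, condition (7) survives a small change of $\ell$ if $q$ is moved slightly. We may therefore arrange that $V=\ell^\perp$.

**(2) Constant fields.** Since $f$ is locally Lipschitz,
$$(\phi_g^t)^*f=e^{-tA}f(p)+O(e^{t/20})\tag{8}$$
locally uniformly for $t\ge0$. Lemma 5 with $\gamma=1$ shows that all constant fields with values in $V$ belong to $\mathfrak L$.

For odd $d$, let $A\xi=-\xi$ with $\ell\cdot\xi=1$. Subtract the $V$-component of $e^{-tA}f(p)$ from (8), multiply by $e^{-t}$, and let $t\to\infty$. This gives $(\ell\cdot f(p))\xi\in\mathcal V_0$. Since $q-p\in V$, the translate $f(\cdot+q-p)$ also lies in $\mathcal V_1$, and the same argument gives $(\ell\cdot f(q))\xi\in\mathcal V_0$. By (7), $\xi\in\mathfrak L$.

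Thus, for either parity, all constant fields and the field $Ax$ lie in $\mathfrak L$. It follows that
$$v(x):=f_\delta(q_0+x)-f_\delta(q_0)=Lx+O(|x|^2)$$
belongs to $\mathcal V_1$.

**(3) Linear fields for $d\ge3$.** We identify matrices with linear fields. Let $E_{jk}$ be the matrix units in the eigenbasis of $A$, and put
$$L_t=e^{-tA}Le^{tA}=\sum_{j,k}e^{(\lambda_k-\lambda_j)t}L_{jk}E_{jk}.$$
We have $(e^{tA})^*v=L_t+o(1)$ as $t\to\infty$. Lemma 5 with $\gamma=0$ shows that the complexification $\mathfrak L_{\mathbb C}$ contains every $E_{jk}$ with $\mu_j>\mu_k$.

The real matrices in the span of these $E_{jk}$ are sums of maps between distinct real invariant blocks of $A$. So this span is generated by real rank-one matrices $E\in\mathfrak L$ with $E^2=0$.

Fix such an $E$ and a number $\nu>\max|\nu_j-\nu_k|$. Set
$$s=e^{t/5}\cos\nu t,\qquad\Theta_t=e^{tA}(I+sE).$$
Both $\Theta_t$ and its inverse are free. Since $\|\Theta_t\|\to0$ and $\|\Theta_t^{-1}\|\|\Theta_t\|^2=O(e^{-7t/20})$,
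$$\Theta_t^*v=L_t+s(L_tE-EL_t)-s^2EL_tE+o(1).$$
The matrix $EL_tE$ is a multiple of $E$, so its term may be removed. The exponents in $s(L_tE-EL_t)$ are
$$\tfrac15\pm i\nu\qquad\text{and}\qquad\tfrac15\pm i\nu+\lambda_k-\lambda_j\quad(j\ne k).$$
They are distinct and nonreal, with real parts at least $3/20$, whereas $L_t=O(e^{t/20})$. Lemma 5 gives $E_{jk}E-EE_{jk}\in\mathfrak L_{\mathbb C}$ for all $j\ne k$.

By linearity we may now take $E=E_{kj}$ whenever $\mu_k>\mu_j$. This gives $E_{jj}-E_{kk}\in\mathfrak L_{\mathbb C}$. As $d\ge3$, the $\mu_j$ take at least two values, so these differences span the traceless diagonal matrices. Since $A\in\mathfrak L$ and $\operatorname{tr}A\ne0$, we obtain $I\in\mathfrak L$.

Homotheties are therefore free, and $Lx=\lim_{\varepsilon\to0}\varepsilon^{-1}v(\varepsilon x)$ belongs to $\mathcal V_1$. Applying Lemma 5 to $L_{-t}\in\mathcal V_1$ gives the $E_{jk}$ with $\mu_j<\mu_k$. Each remaining off-diagonal unit $E_{jk}$ is the commutator of $E_{jm}$ and $E_{mk}$ for an index with $\mu_m\ne\mu_j$. This proves (3), and with it both assertions for $d\ge3$.

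**(4) The plane.** Here $e^{tA}$ is conjugate to a rotation times a scalar. It equals $\kappa I$ for some $t>0$ and $0<\kappa<1$, so $Lx=\lim_n\kappa^{-n}v(\kappa^nx)\in\mathcal V_1$.

Let $\Gamma\subset GL_2^+(\mathbb R)$ be the closed semigroup of linear maps that are locally uniform limits of words. It contains $e^{tA}$ for all real $t$, and $e^{tL}$ for $t\ge0$.

Let $W\in\Gamma$. A half turn reverses the sign of $\operatorname{tr}(e^{tA}W)$, so this trace vanishes for some $t$. The Cayley–Hamilton theorem then gives $(e^{tA}W)^4=cI$ with $c>0$. The numbers $c^n\kappa^m$, with $n\ge1$ and $m\in\mathbb Z$, come arbitrarily close to $1$. Hence $W^{-1}\in\Gamma$.

Thus $\Gamma$ is a closed subgroup whose Lie algebra contains $A$ and $L$. These generate $\mathfrak{gl}_2$, since $L_{12}L_{21}\ne0$ and $\operatorname{tr}A\ne0$. Together with step 2, this shows that all OP affine maps are limits of words. Corollary 1 gives the $C$-UAP, and the words are approximated by flow maps of (2) as before. ∎

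### E. Proof of Theorem 3

Write $R_t=\phi_{\mathrm{ReLU}}^t$. This map multiplies the positive coordinates by $e^t$ and fixes the others. On the open orthant whose positive coordinates are indexed by $S$, it equals a diagonal matrix $D_S(t)$. Let $x^-=\min(x,0)$ coordinatewise, and let $\mathbf1=(1,\dots,1)$.

Put $\ell=0$ for even $d$ and $\ell=(1,\dots,1,1-d)$ for odd $d$. Then $V=\ell^\perp$ has even dimension and contains $\mathbf1$. Choose a skew-symmetric matrix $K$ such that:

- $K\ell=0$, and $K|_V$ has eigenvalues $\pm i,\pm3i,\dots,\pm(\dim V-1)i$;
- $\mathbf1$ is a cyclic vector for $K|_V$;
- all off-diagonal entries of $K$ are nonzero.

To see that such a $K$ exists, take a matrix with the first property and conjugate it by $SO(V)$. Some conjugate makes $\mathbf1$ cyclic. For $j\ne k$, the projections of $e_j$ and $e_k$ onto $V$ are independent, and $K_{jk}\ne0$ for a conjugate that leaves their span invariant. By analyticity, a generic conjugate meets all the requirements.

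We have $e^{2\pi K}=I$, and $H=e^{\pi K}$ equals $-I$ on $V$ and fixes $\ell$. Moreover,
$$\theta:=\max\{|(Hy)^-|:\ y\le0,\ |y|=1\}<1.$$
Indeed, equality would give $Hy\le0$, making $y+Hy$ a nonzero multiple of $\ell$ with no positive entry.

Fix $\mu>0$ with $e^{\pi\mu}\theta<1$, and define
$$g(x)=(K-\mu I)(x-p),\qquad p=\mathbf1-\beta\ell,$$
where $\beta>0$ is small. From now on, words are in $\{g,\mathrm{ReLU}\}$.

**Lemma 7.** *For small $\beta>0$, every $z$ near $p$ is sent to $0$ by a word $Y_z$ with at most $4d+2$ factors. This word is affine on a neighborhood of $p$ that is independent of $z$, with linear part*
$$c_z\,Q\,D_S(\tau_z)\,e^{t_1K}.$$
*Here $S$, $t_1$ and $Q$ are fixed, $Q$ has finite order, and $c_z>0$ and $\tau_z\ge0$ are continuous in $z$.*

*Proof.* Put $n=2d$, and let $t_*\in(0,3\pi)\cap\pi\mathbb Q$. Consider
$$Y=\phi_g^{t_*}\circ R_\tau\circ\phi_g^{3\pi-t_*}\circ R_{u_n}\circ\phi_g^{2\pi/n}\circ R_{u_{n-1}}\circ\cdots\circ\phi_g^{2\pi/n}\circ R_{u_1}.$$
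First take $\beta=\tau=0$. If every $R_{u_k}$ is applied in the positive orthant, then
$$Y(p)=p+\sum_{k=1}^na_ke^{s_kK}p,$$
where
$$s_k=3\pi+\frac{2\pi(n-k)}n,\qquad a_k=e^{-\mu s_k}(e^{u_k}-1)e^{u_{k+1}+\dots+u_n}.$$
The map $u\mapsto a$ is a diffeomorphism of $(0,\infty)^n$. The frequencies of $K|_V$ are nonzero and distinct modulo $n$, so the vectors $e^{s_kK}p$ sum to zero and span $V$.

Choose $a=(\alpha,\dots,\alpha,1+\alpha)$ with $\alpha>0$ small. Then $u_1,\dots,u_{n-1}$ are small, so each $R_{u_k}$ is indeed applied near $p$. We have $Y(p)=p+Hp=0$, and the derivative of $Y(p)$ with respect to $u$ has range $V$. For even $d$, keep $\tau=0$ and apply the implicit function theorem.

For odd $d$, the last part of this trajectory is
$$y(t)=\phi_g^{-t}(0)=p-e^{\mu t}e^{-tK}p\in V.$$
It is nonzero for $t>0$, lies in the negative orthant at $t=2\pi$, and lies in the positive orthant at $t=3\pi$. It therefore has entries of both signs on some interval. Its entries are nonzero analytic functions of $t$, so we can choose $t_*\in\pi\mathbb Q$ in this interval such that $y=y(t_*)$ has no zero entry.

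The last entry of $y$ is the mean of the others, which must therefore have both signs. Consequently,
$$\ell\cdot\mathrm{ReLU}(y)=\sum_{j<d}\mathrm{ReLU}(y_j)-\mathrm{ReLU}\Big(\sum_{j<d}y_j\Big)>0.\tag{9}$$
Thus $\partial_\tau Y(p)\notin V$. The implicit function theorem solves $Y(z)=0$ with $(u,\tau)$ continuous in $(z,\beta)$ near $(\mathbf1,0)$, and with all $u_k>0$.

It remains to check the sign of $\tau$. Let $\beta>0$ and $z=p$, so that $\ell\cdot z<0$. The inequality $\ell\cdot x<0$ is preserved by the forward flow of $g$ and by each $R_{u_k}$ in the positive orthant. If $\tau\le0$, then (9) shows that $R_\tau$ also preserves it near $y$. This contradicts $Y(p)=0$. Hence $\tau>0$ at $z=p$, and also for nearby $z$.

In both cases, every nontrivial ReLU factor acts inside an open orthant. The linear part is therefore as stated, with $Q=e^{t_*K}$. ∎

*Proof of Theorem 3.* **(1) Affine maps up to scale.** Say that a continuous map $F:\mathbb R^d\to\mathbb R^d$ has *length at most $N$* if the following holds. For every $c>0$, compact $X$ and $\varepsilon>0$, there are $c'>0$ and a word $h$ with at most $N$ factors such that
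$$|h(cx)/c'-F(x)|\le\varepsilon\qquad(x\in X).$$
Length bounds add under composition and pass to locally uniform limits. Positive scalar maps have length zero. For $t\ge0$, the map $R_t$ has length at most one, by homogeneity.

Put $\tau=\tau_p$. Given $a\in\mathbb R^d$ and $t\in\mathbb R$, let $s\to\infty$ with $s+t_1\equiv t\pmod{2\pi}$, and set $z=\phi_g^s(ca)$. For large $s$,
$$Y_z\circ\phi_g^s(cx)=c_ze^{-\mu s}c\;QD_S(\tau_z)e^{tK}(x-a)\qquad(x\in X).\tag{10}$$
So every affine map with linear part $QD_S(\tau)e^{tK}$ has length at most $4d+3$, and $c'$ can be taken arbitrarily small.

Call a matrix $M$ *good* if all the maps $x\mapsto Mx+b$ have length at most a constant depending only on $d$. This constant will be enlarged a bounded number of times. If $M$ and $M'$ are good, then so is $M'D_{S'}(t)M$ for any $S'$ and $t\ge0$. To see this, choose the first bias so that the image of $X$ lies in the orthant of $S'$, apply $R_t$, and correct the bias in the last map.

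Taking $M'=QD_S(\tau)$ and the middle factor $D_{S^c}(\tau)$ shows that $QM$ is good whenever $M$ is. As $Q$ has finite order, $D_S(\tau)e^{tK}$ is good. The identity
$$D_S(\tau)\,D_{S^c}(2\tau)\,D_S(\tau)e^{tK}=e^{2\tau}e^{tK}$$
then shows that every $e^{tK}$, including $I$, is good. Hence every positive diagonal matrix is good.

For $j\ne k$, let $D$ be diagonal with $D_{jj}=\varepsilon^{-1}$, $D_{kk}=\varepsilon$ and all other diagonal entries $1$. For any real $r$,
$$D\exp(r\varepsilon^2K/K_{jk})D^{-1}\longrightarrow I+r\,e_je_k^{\mathsf T}\qquad(\varepsilon\to0),$$
so elementary shears are good. By Gaussian elimination, a matrix of positive determinant is a product of a positive diagonal matrix and $O(d^2)$ such shears. Thus all OP affine maps have uniformly bounded length.

The backward flow $R_{-t}$ also has uniformly bounded length, by the construction in [4, Lemma 2]. On a compact set, translations let us apply $R_t$ to one coordinate only. Conjugating by the sign change of that coordinate and one other, and then rescaling the first by $e^{-t}$, gives $R_{-t}$ on that coordinate. We do this for each coordinate in turn.

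Hence a composition of $N$ flows of $\mathcal F_0\cup\{\pm\mathrm{ReLU}\}$ has length $O_d(N)$.

**(2) Removing the scale.** Suppose such a composition $\Psi'$ maps $\Omega$ into the open positive orthant. Write $\Psi'=M\circ(M^{-1}\Psi')$ with $M=QD_S(\tau)$. By (10), we can approximate $\Psi'$ on $\Omega$ by $h/c'$, where $c'\le1$ and $h$ has $O_d(N+1)$ factors.

If the approximation is close enough, $h(\Omega)$ lies in the positive orthant. Then $h/c'$ equals the word $R_{\log(1/c')}\circ h$ on $\Omega$.

**(3) Removing the restriction on the image.** Put
$$P(x)=\phi_g^{-\pi}(x^-)=e^{\pi\mu}Hx^-+q,\qquad q=p-e^{\pi\mu}Hp.$$
For small $\beta$, all entries of $q$ are positive. Hence
$$|P(x)^-|\le e^{\pi\mu}\theta\,|x^-|,$$
and the iterates $P^k$ converge to $q$ uniformly on bounded sets. Choose $k$, depending only on $d$ and $\max_\Omega|\Psi|$, such that $P^k(\Psi(\Omega))$ lies in the open positive orthant.

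As $t\to\infty$, $R_{-t}(x)\to x^-$ locally uniformly. So for large $t$, the inverse of the word $Z=(R_t\circ\phi_g^\pi)^k$ also maps $\Psi(\Omega)$ into that orthant. Apply step 2 to $\Psi'=Z^{-1}\circ\Psi$, which has $N+2k$ factors, and append $Z$. This proves the bound $C_dN+C'$. The $C$-UAP follows from Corollary 1. ∎

## IV. Discussion

### A. Minimal times for common activations

For an elementwise activation $\sigma$, we have $\omega(f)=d\,(\operatorname{ess\,sup}\sigma'-\operatorname{ess\,inf}\sigma')$. With $\Delta=\operatorname{osc}_\Omega\log\det D\Phi$, Theorem 1 gives the following values.

| Activation | Minimal time |
|---|---|
| ReLU, softplus, tanh | $\Delta/d$ |
| Leaky ReLU with slope $0<\alpha<1$ | $\Delta/(d(1-\alpha))$ |
| Logistic sigmoid | $4\Delta/d$ |

In particular, a map with constant Jacobian determinant can be approximated in any positive time, however much it distorts shapes.

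### B. The $L^p$-UAP in arbitrarily short time

The volume obstruction disappears in $L^p$, even when $f$ is divergence-free.

**Corollary 2.** *Let $f$ be nonprojective, $T>0$, $1\le p<\infty$ and $\Omega$ compact. The time-$T$ maps of (1) approximate every continuous $F:\Omega\to\mathbb R^d$ in $L^p(\Omega)$. For $d\ge3$, so do those of (2) under the assumptions of Theorem 2.*

*Proof.* Choose an open ball $B$ centered at $0$ that contains $\Omega\cup F(\Omega)$, and extend $F$ by zero. The maps given by Lemma 3 are uniformly bounded on $B$, so they converge to $F$ in $L^p$. Each has constant Jacobian determinant, and Theorem 1 or Theorem 2 applies to it on $\overline B$. ∎

### C. In what sense the families are minimal

No family $\{v\}$ has the $C$-UAP, because locally uniform limits of its flow maps commute. The size two in Theorem 3 is therefore the least possible.

The extra assumption in Theorem 2 cannot simply be deleted. Let $d$ be odd and $f=\alpha e_1$, where $\alpha\ge0$ is a nonzero smooth bump function. Then $f$ is nonprojective and $\omega(f)>0$. For any $g(x)=Ax+b$, choose a real left eigenvector $\ell$ of $A$, with eigenvalue $\lambda$.

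- If $\lambda\ne0$ or $\ell\cdot b=0$, then $g$ is tangent to some hyperplane $\{\ell\cdot x=c\}$. One of its closed half-spaces is invariant under all words in $\{f,\pm g\}$.
- Otherwise, $\ell\cdot x$ has constant nonzero speed along $g$. An orbit that crosses $\ell^\perp$ far from the origin then misses the support of $f$, and it is a closed invariant set.

In both cases the $C$-UAP fails.

## V. Conclusion

When affine controls are unrestricted, the time needed to approximate a diffeomorphism on a convex body is determined by two numbers: the oscillation of its log-Jacobian and the oscillation of the divergence of the nonlinearity. For $d\ge3$ and every nonaffine locally Lipschitz activation, one scalar control attains this time. For ReLU, two forward flows already give the UAP.

Our time results place no bound on the size of the controls. We do not claim the optimal time for one control in the plane or for the pair in Theorem 3. It remains open which other nonlinearities form a universal pair with a single affine field.

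## Appendix: Proof of Lemma 1

Reachability times add under composition. Indeed, one can approximate the outer map on a compact neighborhood of the image of the inner map, and then use uniform continuity. Reachability also passes to uniform limits on compact sets when the times converge.

For parts 1 and 4, rescale time and use
$$\phi_{v+w}^t=\lim_n\big(\phi_w^{t/n}\circ\phi_v^{t/n}\big)^n,\qquad
\phi_{[v,w]}^t=\lim_n\big(\phi_{-w}^s\circ\phi_{-v}^s\circ\phi_w^s\circ\phi_v^s\big)^n,\quad s=\sqrt{t/n}.$$
Fix a compact subset of the domain of the limiting flow and a compact neighborhood of its trajectories. On this neighborhood, the one-step errors are $O(n^{-2})$ and $O(n^{-3/2})$, respectively. Each step of the limiting flow amplifies earlier errors by at most $1+O(1/n)$. The accumulated error therefore tends to zero, and the approximating trajectories remain in the neighborhood for large $n$. The first product is $(c+c')t$-reachable if $v\in\mathcal V_c$ and $w\in\mathcal V_{c'}$. The second is free if $v,w\in\mathfrak L$.

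For part 2, choose such a neighborhood $X$ for $v$, and let $C$ be a Lipschitz constant of $v$ on $X$. Until the first exit from $X$, Gronwall's inequality gives
$$|\phi_{v_n}^t(x)-\phi_v^t(x)|\le te^{Ct}\sup_X|v_n-v|.$$
For large $n$ this excludes an exit and proves convergence.

Part 3 follows from $\phi_{\Theta^*v}^t=\Theta^{-1}\circ\phi_v^t\circ\Theta$. For part 5, freeze $v_t$ on time intervals of length $1/n$. The resulting composition is $c$-reachable, and it converges by the same Gronwall estimate. ∎
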